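# Output-Sensitive Matrix Multiplication: Tight Algebraic Bounds for Every Output Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how the cost of multiplying a $U\times V$ matrix $A$ by a $V\times U$ matrix $C$ depends on where the nonzero entries of $AC$ lie. For $V\ge U$, dense input, and algebraic algorithms over an infinite field, we determine this cost for every pattern, up to a factor $V^{\varepsilon}$ and the cost of reading the input. The answer is expressed through the optimal cost $F(a,V,b)$ of dense rectangular multiplication.

In particular, let the pattern have $Z$ positions, let $h=\lceil\sqrt Z\rceil$, and let $d_r$ be the number of positions in its $r$th fullest row or column. The cost is
$$\max_{1\le r\le h}F\bigl(r,V,\max\{d_r,h\}\bigr).$$
A Monte Carlo algorithm attains this bound without knowing the pattern, and no algebraic algorithm beats it, even one designed for that single pattern. The same holds in the I/O model, and for correcting errors in a product with any inner dimension $V$. Consequently the two-sided hashing of Jacob and Stöckel, run with optimal rectangular multiplication, is optimal among algebraic algorithms for balanced output. Earlier matching lower bounds required the pattern to contain a suitable full rectangle.

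We then replace the pattern by an arbitrary linear space known to contain the product. For $V\ge 2U$, over an infinite field, we determine the number of nonscalar operations up to a factor $V^\varepsilon$. It depends only on the dimensions of the subspaces of bounded rank.

## 1 Introduction

In this paper we ask which structure in the output of a matrix product makes the product cheaper, and by how much. Entries come from a field, so the structure may arise through cancellation. This is the typical situation in error correction, where the difference between a product and a nearly correct copy of it is sparse although all inputs are dense.

Jacob and Stöckel [14] gave two algorithms for $U\times U$ matrices whose product has $Z\ge U$ nonzero entries. The general one costs about as much as a dense $(Z/U)\times U\times U$ product. The other requires the nonzeros to be balanced over rows and columns, and uses cheaper dense products of shape $\sqrt Z\times U\times\sqrt Z$. The first shape is necessary for the worst pattern [7]. This leaves open whether the second is necessary for balanced patterns, and what all other patterns cost.

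Our main result answers both questions for algebraic algorithms over infinite fields, on dense input, in the RAM and I/O models. Up to a factor $U^\varepsilon$ and the cost of reading the input, the complexity of a pattern is a function of its sorted row and column counts.

The new part is the lower bound. Suppose that $AC$ is promised to be diagonal. No dense product with more than one output fits inside this pattern, so padding gives almost nothing. Nevertheless we show that every algebraic algorithm for it needs, up to a logarithmic factor, the asymptotic multiplicative cost of a dense $\sqrt U\times U\times\sqrt U$ product. We differentiate the algorithm in directions that violate the promise. This reveals a linear sketch of the product that the algorithm implicitly computes, and inside every such sketch we find a dense product.

The argument also applies when the promise is an arbitrary linear space of matrices. For that case we construct new sketches that match it in the number of nonscalar operations.

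### 1.1 Preliminaries

Let $A\in\mathbb F^{U\times V}$, $C\in\mathbb F^{V\times U}$ and $D\in\mathbb F^{U\times U}$, with $U\ge2$. The *correction problem* is to compute $E=AC+D$. If $-D$ is a claimed product, then $E$ lists its errors. The *product problem* is the case $D=0$.

Put $n=\max\{U,V\}$. The notation $\tilde O$ hides powers of $\log n$, and "with high probability" means with probability at least $1-n^{-c}$ for any desired constant $c$. In the I/O model [2] the memory holds $M$ words, a block holds $B$ words, and $M/B$ exceeds a large constant. A word holds a field element and its position. Let $N$ be the number of nonzero input entries, increased if necessary to $\max\{n,B\}$.

**Algebraic algorithms.** A *program* is a straight-line sequence of operations $+,-,\times,\div$ on input entries and arbitrary constants. Each output entry is one of its values. An operation is *nonscalar* if it multiplies two nonconstant values or divides by a nonconstant value. In the I/O model a program includes a schedule of transfers: memory starts empty, operations take place in memory at no cost, and nonconstant outputs end on disk. Recomputation is allowed.

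An algorithm is *algebraic* if, for given dimensions, each run carries out one of finitely many programs. For lower bounds, the selection of the program is free and may use tests, coins or guesses. The cost under a promise is the least $t$ such that every promised input has at least one correct run of cost at most $t$. Thus our lower bounds cover deterministic and Monte Carlo algorithms that produce field values by arithmetic. They do not cover operations on the bits of a field element.

**The dense cost.** Write $\langle a,v,b\rangle$ for the bilinear map that multiplies an $a\times v$ matrix by a $v\times b$ matrix. A *piece of size $m$* is a bilinear map $\mathbb F^m\times\mathbb F^m\to\mathbb F^m$, composed with linear maps on its two inputs and its output. Let $\rho_M(\beta)$ be the least total size of a decomposition of $\beta$ as a sum of pieces of size at most $M$. Then $\rho_1$ is tensor rank, and composing with linear maps does not increase $\rho_M$. Define
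$$F_M(a,v,b)=\inf_{k\ge1}\ \rho_{M^k}\bigl(\langle a^k,v^k,b^k\rangle\bigr)^{1/k}.$$
In terms of the usual rectangular exponents, $F_1(n^x,n^y,n^z)=n^{\omega(x,y,z)}$. Fact 2 and Section 3.1 show that $F_M/B$ plays the same role for I/Os. These quantities are the true costs, whatever they turn out to be. The next two facts adapt standard arguments (see [16,9]).

**Fact 1.** *All arguments of $F$ below are positive integers.*

*(a) $F_M(a,v,b)$ is symmetric in $a,b$, nondecreasing in $a,v,b$, and nonincreasing in $M$. It lies between $\max\{av,vb,ab\}$ and $\rho_M(\langle a,v,b\rangle)$.*

*(b) $F_{MM'}(aa',vv',bb')\le F_M(a,v,b)F_{M'}(a',v',b')$, and $F_{M^k}(a^k,v^k,b^k)=F_M(a,v,b)^k$.*

*(c) For an integer $c\ge 1$, multiplying one dimension by $c$ multiplies $F_M$ by at most $c$, and $F_M\le c^3F_{cM}$.*

*(d) Let $s\le w$ and $sw\le Lab$ with $L\ge1$. If $\min\{a,b\}\le s$ or $s=w$, then $F_M(s,v,w)=O(L\,F_M(a,v,b))$.*

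*Proof.* Tensoring decompositions gives $\rho_{MM'}(\beta\otimes\beta')\le\rho_M(\beta)\rho_{M'}(\beta')$. Hence the infimum is a limit, and (b) follows. For (a), use transposition, padding, and the fact that the pieces together must span both input spaces and the output space. For (c), use $F_1(c,1,1)=F_1(1,c,1)=c$, and split a piece of size $m\le cM$ into $c^3$ pieces of size $\lceil m/c\rceil$.

For (d), assume $a\le b$. If $a>s$, then $s=w$ and monotonicity suffices. Otherwise round $a,s,w$ up to powers of two $a'\le s'\le w'$, and set $b'=s'w'/a'$. Then $w'\le b'\le4Lb$. There are integers $p,q\ge0$, not both zero, with $s'^{\,p+q}=a'^pb'^q$, and therefore $w'^{\,p+q}=b'^pa'^q$. Symmetry and (b) give $F_M(s',v,w')\le F_M(a',v,b')$. Now apply (c). ■

**Fact 2.** *For each $\varepsilon>0$ there are algorithms that compute $\langle a,v,b\rangle$, for all $a,v,b\le n$, in time $O(n^\varepsilon F_1(a,v,b))$ and with $O(n^\varepsilon F_M(a,v,b)/B+\log n)$ I/Os, respectively.*

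*Proof.* Put $\eta=\varepsilon/8$. For the RAM let $M_1=1$. For the I/O model let $M_1=\min\{\lfloor M/8\rfloor,n^2\}$, so that $F_{M_1}=O(F_M)$ by Fact 1.

Consider the finitely many tuples $(a_0,v_0,b_0,m_0)$ of powers of two not exceeding $2^{1+2/\eta}$. Choose $\ell$ such that, for each tuple, $\langle a_0^\ell,v_0^\ell,b_0^\ell\rangle$ has a decomposition into pieces of size at most $m_0^\ell$ with total size $\sigma\le(2F_{m_0}(a_0,v_0,b_0))^\ell$. These decompositions are built into the algorithm.

Let $k=j\ell$ be the least multiple of $\ell$ that is at least $\eta\log n$. Take $a_0=2^{\lceil(\log a)/k\rceil}$, define $v_0,b_0$ likewise, and take $m_0=2^{\lfloor(\log M_1)/k\rfloor}$. The $j$th tensor power of the stored decomposition computes the padded product with pieces of size at most $M_1$. By Fact 1(b,c), its total size is
$$\sigma^j\le2^{7k}F_{M_1}(a,v,b)=O\bigl(n^{7\eta}F_{M_1}(a,v,b)\bigr).$$
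Its three linear maps are Kronecker powers of constant-size matrices. Apply them one factor at a time, as in Yates' algorithm. This takes $O(j)$ sorts and scans of vectors of length at most $\sigma^j$. Each piece fits in memory, so one more scan evaluates all pieces. ■

### 1.2 Our results

A *pattern* is a set $S\subseteq[U]\times[U]$, and a *line* is a row or a column. Let $Z=|S|$ and $h=\lceil\sqrt Z\rceil$. Let $d_1\ge\dots\ge d_{2U}$ be the numbers of positions of $S$ in the $2U$ lines. Define $\Phi_M(\emptyset)=0$, and otherwise
$$\Phi_M(S)=\max_{1\le r\le h}F_M\bigl(r,V,\max\{d_r,h\}\bigr).$$
This quantity does not decrease when $S$ grows. We first show that it can be attained with no knowledge of the pattern.

**Theorem 3.** *Let $\mathbb F$ be any field and $\varepsilon>0$. There are algebraic Monte Carlo algorithms for the correction problem, and hence for the product problem, such that with high probability the following hold, where $S$ is the unknown support of $E$:*

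*(a) The RAM algorithm takes time $\tilde O(N)+O(n^\varepsilon\Phi_1(S))$.*

*(b) The I/O algorithm makes $\tilde O(N/B)+O(n^\varepsilon\Phi_M(S)/B)$ I/Os.*

*(c) The output is the list of nonzero entries of $E$.*

The main theorem says that knowing the pattern does not help.

**Theorem 4.** *Let $\mathbb F$ be infinite and let $S$ be any pattern. Consider the correction problem with any $V$, or the product problem with $V\ge U$, under the promise that $E$ vanishes outside $S$. In the worst case over promised inputs, every algebraic algorithm needs*

*(a) $\Omega(\Phi_1(S)/\log n)$ nonscalar operations,*

*(b) $\Omega(\Phi_M(S)/(B\log n))$ I/Os.*

The constants are absolute. The hard inputs may be dense, and we make no optimality claim for sparse input. The bounds are relative to the true dense cost. Fact 1(a) also turns (a) into the explicit bound $\Omega(V\sqrt Z/\log n)$.

**Corollary 1.** *Let $\mathbb F$ be infinite and $1\le\delta\le2$. Suppose two $U\times U$ matrices are given as arrays, and their product is promised to have at most $U^{\delta-1}$ nonzeros per line. The optimal running time exponent of bounded-error algebraic algorithms is exactly*
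$$\max\{2,\ \omega(\delta/2,1,\delta/2)\}.$$

Now let $T\subseteq\mathbb F^{U\times U}$ be a linear space of dimension $Z\ge1$, and again put $h=\lceil\sqrt Z\rceil$. Let $Z_r$ be the largest dimension of a subspace of $T$ whose matrices all have rank at most $r$. Define
$$\Psi(T)=\max_{1\le r\le h}F_1\bigl(r,V,\max\{\lceil Z_r/r\rceil,h\}\bigr).$$

**Theorem 5.** *Let $\mathbb F$ be infinite and $\varepsilon>0$. Consider the correction problem with any $V$, or the product problem with $V\ge2U$, under the promise $E\in T$.*

*(a) There is a division-free program, depending on $T$, that uses $O(n^\varepsilon\Psi(T))$ nonscalar operations.*

*(b) Every algebraic algorithm needs $\Omega(\Psi(T)/\log n)$ nonscalar operations.*

Part (a) does not count linear operations. As an example, take the Toeplitz matrices. A nonzero Toeplitz matrix that vanishes on the $2r$ shortest diagonals has rank greater than $r$, because its topmost nonzero diagonal is the diagonal of a triangular submatrix. Hence $Z_r\le2r$ and $\Psi=\Theta(F_1(h,V,h))$ with $h=\Theta(\sqrt U)$. A dense Toeplitz output therefore has the same nonscalar cost as a diagonal one, up to $n^\varepsilon$.

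| Output | Cost | Upper bound | Lower bound |
|---|---|---|---|
| Worst pattern of size $Z\ge U$ | $F_1(Z/U,V,U)$ | [14,1] | [7] |
| Any balanced pattern | $F_1(\sqrt Z,V,\sqrt Z)$ | [14] | Thm. 4 |
| Any pattern $S$ | $\Phi_1(S)$ | Thm. 3 | Thm. 4 |
| Any pattern $S$, in I/Os | $\Phi_M(S)/B$ | Thm. 3 | Thm. 4 |
| Any linear space $T$, nonscalar operations | $\Psi(T)$ | Thm. 5 | Thm. 5 |

**Table 1.** Algebraic complexity of the product problem on dense input, omitting factors $n^\varepsilon$ and the cost of reading. The first two rows have $V=U$, the next two $V\ge U$, and the last $V\ge2U$. The algorithms of [14] are taken with optimal rectangular multiplication.

**Result structure.** Section 2 divides an unknown output into parts that hash well, which gives Theorem 3. Section 3 extracts a dense product from any algebraic algorithm for a promise problem, which gives Theorem 4. Section 4 constructs sketches for arbitrary linear spaces and proves Theorem 5.

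### 1.3 Related work

The closest work is that of Jacob and Stöckel [14]. The algorithm of Theorem 3 combines their ingredients: two-sided hashing, majority decoding, and grouping lines by the size estimates of Pagh and Stöckel [19]. Hashing the output goes back at least to Pagh [18]. Our addition on this side is only the division of the output that meets the lower bound.

Abboud, Bringmann, Fischer and Künnemann [1] reduce sparse multiplication to rectangular multiplication, and name instance optimality as a long-term goal. Bennett, Gajulapalli, Golovnev and Warton [7] show that the exponent $\omega(\delta-1,1,1)$ is optimal for the worst pattern of size $U^\delta$. Graia [12] attains it deterministically. The lower bound of [7] pads a dense product with zeros. In a balanced pattern with $d$ positions per line, padding yields at most a $d\times V\times d$ product, whereas Theorem 4 yields the cost of $\sqrt{Ud}\times V\times\sqrt{Ud}$.

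The correction problem was studied by Gąsieniec et al. [11] and by Roche [20], whose upper bound depends on how many lines contain errors. Recent algorithms for selected entries of thin products [3] and for fully sparse products [23] concern problems for which we claim no tight bound. Amsel et al. [5] obtain a square-root dependence on the dimension for learning from a linear family of matrices, with cost measured in matrix-vector queries.

Following the bound $\omega\le9/4$ [17], it is known over every field that $\omega(1,k,1)=2$ for $k\le1/2$ and $\omega(1,k,1)\le1+k+1/(4k)$ for $k\ge1/2$ [22,4]. Hence $\omega(\delta/2,1,\delta/2)\le(1+\delta/4)^2$, and the exponent in Corollary 1 is $2$ for $\delta\le1.656$. For the worst pattern this is known for $\delta\le1.5$.

In the I/O model, lower bounds are known for semiring algorithms [13,19] and for particular Strassen-like computations [6]. Ours allows every algebraic algorithm, but is relative to the dense cost. Its proof uses the phases of Hong and Kung [13] and Strassen's extraction of quadratic terms [21]. Differential reductions from matrix multiplication to other problems of linear algebra appear in Bürgisser, Karpinski and Lickteig [8]. Lemma 4 is an elementary substitute for an argument by bipartite algebraic shifting [15]. Our maximal-rank arguments follow Flanders [10].

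**Comparison summary.** To our knowledge, tight bounds were previously available only for patterns containing a suitable full rectangle. For dense input and algebraic algorithms over infinite fields, we obtain them for every pattern in both models, and for every linear space in the nonscalar measure.

## 2 Subdividing by row and column counts

**Lemma 1.** *Let index sets $I,J$ and positive integers $a,b=O(U)$ be given. Suppose the submatrix $E_{I,J}$ has at most $a$ nonzeros per column, at most $b$ per row, and at most $ab$ in total. Its nonzero entries can be listed with high probability using*

*(a) $O(\log^2n)$ dense products $\langle12a,V,12b\rangle$, and*

*(b) polylogarithmically many sorts and scans of $\tilde O(N+(a+b)V+ab)$ words.*

*Proof.* Choose random functions $\pi:I\to[12a]$ and $\pi':J\to[12b]$, and assign position $(i,j)$ to bucket $(\pi(i),\pi'(j))$. The matrix of bucket sums is
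$$PER=(PA)(CR)+PDR$$
for the corresponding $0/1$ matrices $P$ and $R$. Sorting forms $PA$, $CR$ and $PDR$, so one dense product gives all bucket sums. For a fixed position, the probability that a nonzero entry at another position shares its bucket is at most
$$\frac{b}{12b}+\frac{a}{12a}+\frac{ab}{144ab}<\frac15 .$$

We first find candidate positions. For each bit of the row index, recompute the bucket sums using only rows where that bit is $1$. Do the same for columns. For every nonzero bucket, form a position by setting each bit according to whether the corresponding restricted sum is nonzero. A nonzero entry that is alone in its bucket is located correctly. After $O(\log n)$ repetitions, we have $O(ab\log n)$ candidates that include all nonzero positions with high probability. Discard duplicates and candidates outside $I\times J$.

Next compute bucket sums for $O(\log n)$ fresh pairs of functions. By a Chernoff bound and a union bound, with high probability every entry of $E_{I,J}$ equals a majority of its bucket sums. Evaluate the candidates this way and drop the zeros. All lookups can be done in batches by sorting, and a majority is found in one scan using equality tests. ■

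We need the following estimates, in essence from [19]. We include the short argument.

**Fact 6.** *With $\tilde O(N)$ time or $\tilde O(N/B)$ I/Os, one can compute for each line of $E$ an estimate $\hat t$, which is zero or a power of two. With high probability, every line with $t$ nonzeros has $t\le\hat t\le8t$.*

*Proof.* Consider rows. For each $j=0,\dots,\lceil\log U\rceil$, draw $O(\log n)$ sets of columns, including each column independently with probability $2^{-j}$. For each set draw $O(\log n)$ random $0/1$ vectors $y$ supported on it, and compute $Ey=A(Cy)+Dy$. If a row has a nonzero in the set, its entry of $Ey$ is nonzero with probability at least $1/2$. Thus we learn with high probability which sets hit which rows.

A row with $t\ge1$ is hit with probability above $0.6$ when $2^j\le t$, and at most $1/4$ when $2^j\ge4t$. With high probability, the largest $j$ for which most sets hit it satisfies $t/2<2^j<4t$. Output $2^{j+1}$, or $0$ if there is no such $j$. ■

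> **Input:** $A$, $C$, $D$. **Output:** the nonzero entries of $E=AC+D$.
> 1. Estimate every line by Fact 6. Let $\hat Z$ be the sum of the row estimates, and stop if $\hat Z=0$.
> 2. Put $\hat h=\lceil\hat Z^{1/2}\rceil$. Call a line *heavy* if $\hat t>8\hat h$, and *light* otherwise.
> 3. Group the heavy rows by estimate. For a group of $r$ rows with estimate $\hat t$, apply Lemma 1 with $(a,b)=(r,\hat t)$.
> 4. Treat the heavy columns symmetrically, restricted to the light rows.
> 5. Apply Lemma 1 to the light rows and light columns with $a=b=8\hat h$.

**Algorithm 1:** Multiplication with an unknown pattern

*Proof (of Theorem 3).* Assume the estimates are correct and $Z\ge1$. Then $h\le\hat h\le3h$. The $O(\log n)$ submatrices partition $E$, and each satisfies the hypothesis of Lemma 1.

A heavy row has more than $h$ nonzeros, so a group in step 3 has $r\le Z/h\le h$ rows. Each of them has at least $\hat t/8$ nonzeros, so $\hat t\le8d_r$. By Fact 1(c), the dense cost $F_M(12r,V,12\hat t)$ is $O(\Phi_M(S))$. The same holds in step 4. The dense cost in step 5 is $O(F_M(h,V,h))=O(\Phi_M(S))$.

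By Fact 1(a), these costs also dominate $(a+b)V+ab$. Apply Fact 2 with $\varepsilon/2$ to absorb the logarithmic factors. ■

## 3 The known pattern case

From now on $\mathbb F$ is infinite. In this section the correction problem may have $p\le U$ rows, so $A\in\mathbb F^{p\times V}$ and $D,E\in\mathbb F^{p\times U}$.

### 3.1 Extracting a sketch from an algorithm

**Lemma 2.** *Let $x,y$ be disjoint sets of variables. Run a program on inputs that are affine functions of $(x,y)$, and suppose that no divisor vanishes at $x=y=0$. Expand the outputs as formal power series, and let $\beta(x,y)$ be their part of degree one in $x$ and degree one in $y$.*

*(a) If the program has $t$ nonscalar operations, then $\rho_1(\beta)\le2t$.*

*(b) If it makes $Q$ I/Os, then $\rho_{2M}(\beta)\le4QB$.*

*Proof.* For a value $u$, let $u_0,u_x,u_y,u_{xy}$ be its parts of bidegree $(0,0),(1,0),(0,1),(1,1)$. Inputs and constants have $u_{xy}=0$. For a product $w=uv$,
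$$w_x=u_0v_x+v_0u_x,\qquad w_{xy}=u_0v_{xy}+v_0u_{xy}+(u_xv_y+v_xu_y),$$
and $w_y$ is analogous to $w_x$. For a quotient $w=u/v$, apply these identities to $u=wv$ and solve for the parts of $w$, using $v_0\ne0$. Each nonscalar operation thus introduces at most two products of a linear form in $x$ and a linear form in $y$. All bilinear parts are linear combinations of these products. This proves (a).

For (b), let $W\le QB$ be the number of words transferred, and first suppose $W\ge M$. Cut the run into $\lceil W/M\rceil$ phases of at most $M$ word transfers. The *incoming* values of a phase are those in memory at its start or read during it. Its *outgoing* values are those written during it or in memory at its end. There are at most $2M$ of each.

Let $u^1,\dots,u^m$ be the incoming values. By induction using the identities above, each value $w$ of the phase satisfies
$$w_x\in\operatorname{span}\{u^i_x\},\qquad w_y\in\operatorname{span}\{u^i_y\},\qquad w_{xy}=\sum_i c_iu^i_{xy}+\gamma_w,$$
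for some scalars $c_i$ and some $\gamma_w\in\operatorname{span}\{u^i_xu^j_y\}$. The forms $\gamma_w$ of the outgoing values constitute a piece of size $2M$. By induction over phases, the bilinear part of every output is a linear combination of these forms. Hence $\rho_{2M}(\beta)\le2M\lceil W/M\rceil\le4W$.

If $W<M$, use one phase and count only the values read and written. This gives one piece of size at most $W$. ■

**Lemma 3.** *Let $T\subseteq\mathbb F^{p\times U}$ be a linear space, and consider an algebraic algorithm for the correction problem under the promise $E\in T$. There is a linear map $\Lambda:\mathbb F^{p\times U}\to\mathbb F^{p\times U}$ that is the identity on $T$, such that the bilinear map $\beta(X,Y)=\Lambda(XY)$ on all of $\mathbb F^{p\times V}\times\mathbb F^{V\times U}$ satisfies*

*(a) $\rho_1(\beta)\le2t$, if the cost is $t$ nonscalar operations, or*

*(b) $\rho_{2M}(\beta)\le4QB$, if the cost is $Q$ I/Os.*

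*Proof.* The promised inputs are the triples $(A,C,E-AC)$, where $(A,C,E)$ ranges over the vector space
$$\Omega=\mathbb F^{p\times V}\times\mathbb F^{V\times U}\times T.$$
Consider the finitely many programs within the cost bound, and discard those that divide by zero at every point of $\Omega$. Each remaining program computes a rational map on $\Omega$. If that map is not $E$, the program is correct only inside the zero set of a nonzero polynomial. Finitely many such sets cannot cover $\Omega$, because $\mathbb F$ is infinite. So one program computes $E$ identically on $\Omega$.

Choose $(A_0,C_0,E_0)\in\Omega$ where this program does not divide by zero, and put $D_0=E_0-A_0C_0$. Let $f(A,C,D)$ be the rational map that it computes on the *whole* input space, including inputs that violate the promise. For matrices of variables $X,Y,G$, consider the power series
$$g(X,Y,G)=f(A_0+X,\ C_0+Y,\ D_0-XC_0-A_0Y+G).$$
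Let $\Lambda(G)$ be its part of degree $(0,0,1)$ in $(X,Y,G)$, and $\beta(X,Y)$ its part of degree $(1,1,0)$. Lemma 2, applied with $G=0$, gives the stated bound for $\beta$.

Now substitute $G=H-XY$, with $H$ ranging over $T$. The third argument of $f$ becomes $E_0+H-(A_0+X)(C_0+Y)$, so the promise holds. Therefore
$$g(X,Y,H-XY)=E_0+H$$
as power series in $X$, $Y$ and the coordinates of $H$. The terms linear in $H$ alone give $\Lambda(H)=H$. With $H=0$, a term of $g$ of degree $(i,j,k)$ acquires bidegree $(i+k,j+k)$. The terms of bidegree $(1,1)$ therefore give $\beta(X,Y)-\Lambda(XY)=0$. ■

The same selection of a program applies to dense multiplication without a promise, where the bilinear part of $(A_0+X)(C_0+Y)$ is $XY$. Lemma 2 and Fact 1 then show that $\Omega(F_1)$ nonscalar operations and $\Omega(F_M/B)$ I/Os are necessary. This is the converse to Fact 2.

### 3.2 Finding a dense product in the sketch

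We have no control over $\Lambda$ outside $T$. The next lemma needs only its rank.

**Lemma 4.** *Let $\Lambda$ be a linear map on $\mathbb F^{r\times q}$ of rank $z\ge1$. There are positive integers $a\le r$ and $b$ with $ab\ge z/(1+\ln r)$, and matrices $P\in\mathbb F^{r\times a}$ and $R\in\mathbb F^{b\times q}$, such that $G\mapsto\Lambda(PGR)$ is injective on $\mathbb F^{a\times b}$.*

*Proof.* Let $L_i$ be the image under $\Lambda$ of the matrices supported on the first $i$ rows, and put $\lambda_i=\dim L_i-\dim L_{i-1}$. The $\lambda_i$ sum to $z$. Since $\sum_{a\le r}1/a\le1+\ln r$, for some $a$ the $a$th largest of them, call it $b$, satisfies $ab\ge z/(1+\ln r)$. Let $I$ be a set of $a$ indices with $\lambda_i\ge b$.

For $i\in I$, the map $y\mapsto\Lambda(e_iy)\bmod L_{i-1}$ on row vectors has rank at least $b$. So it sends the $b$ rows of a matrix $R$ to independent vectors whenever a certain nonzero polynomial in $R$ does not vanish. Choose one $R$ that works for all $i\in I$, and let $P$ have columns $e_i$, $i\in I$.

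If $G\ne0$, take the largest $i\in I$ whose row of $G$ is nonzero. Then $\Lambda(PGR)$ is nonzero modulo $L_{i-1}$. ■

**Fact 7 (Flanders [10]).** *Let $\varphi$ have maximal rank $r$ in a linear space of linear maps. Every $\psi$ in the space satisfies $\psi(\ker\varphi)\subseteq\operatorname{im}\varphi$. In suitable bases, all matrices of the space are therefore supported on the union of the first $r$ rows and the first $r$ columns.*

*Proof.* Suppose $\varphi x=0$ and $\psi x\notin\operatorname{im}\varphi$. Choose $x_1,\dots,x_r$ with independent images under $\varphi$. The vectors $(\varphi+\tau\psi)x_i$ together with $\psi x$ are independent for $\tau=0$, and hence for some $\tau\ne0$. Since $(\varphi+\tau\psi)x=\tau\psi x$, that map has rank greater than $r$, a contradiction. ■

**Lemma 5.** *Suppose $T\subseteq\mathbb F^{p\times U}$ has a subspace $T'$ of dimension $z\ge1$ whose matrices have rank at most $r$. Let $s\le w$ be positive integers with $sw\le8z$, and suppose $s\ge r$ or $s=w$. Under the promise $E\in T$, every algebraic algorithm for the correction problem needs $\Omega(F_1(s,V,w)/\log n)$ nonscalar operations and $\Omega(F_M(s,V,w)/(B\log n))$ I/Os.*

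*Proof.* Take $\Lambda$ from Lemma 3. By Fact 7, after changing bases, $T'$ lies in the sum of two spaces: the matrices supported on at most $r$ fixed rows, and those supported on at most $r$ fixed columns. Since $\Lambda$ is injective on $T'$, it has rank at least $z/2$ on one of these spaces.

Apply Lemma 4 to that space, transposing if necessary, and absorb the changes of basis into $P$ and $R$. We obtain an injective map $G\mapsto\Lambda(PGR)$ on $\mathbb F^{a\times b}$, where
$$\min\{a,b\}\le r,\qquad ab\ge\frac{z}{2(1+\ln U)}.$$
For arbitrary $X'\in\mathbb F^{a\times V}$ and $Y'\in\mathbb F^{V\times b}$, the product $X'Y'$ is thus a fixed linear function of $\Lambda((PX')(Y'R))$. By Lemma 3 and Fact 1(a,c), a cost of $t$ nonscalar operations gives $F_1(a,V,b)\le2t$, and a cost of $Q$ I/Os gives
$$F_M(a,V,b)\le8F_{2M}(a,V,b)\le32QB.$$
Fact 1(d) with $L=16(1+\ln U)$ finishes the proof. ■

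*Proof (of Theorem 4).* We may assume $S\ne\emptyset$. Let $r\le h$ attain the maximum that defines $\Phi_M(S)$, with $M=1$ for part (a). We choose $S'\subseteq S$ and $s\le w$ as follows.

- If $d_r\le h$, take $S'=S$ and $s=w=h$.
- If $d_r>h$, let $S'$ consist of the positions of $S$ in its $r$ fullest lines, and take $s=r$, $w=d_r$. Then $|S'|\ge rd_r/2$, and every matrix supported on $S'$ has rank at most $r$.

In both cases $sw\le4|S'|$ and $\Phi_M(S)\le F_M(s,V,w)$. Lemma 5, applied to the space of matrices supported on $S'$, settles the correction problem.

For the product problem, choose $p=\lceil U/2\rceil$ rows that contain at least half of $S'$, and call that part $S''$. Then $sw\le8|S''|$. Reorder the rows so that these come first, and put $V'=V-p\ge V/3$. For a correction instance $(A',C',D')$ with $p$ rows and inner dimension $V'$,
$$\begin{pmatrix}A'&I_p\\0&0\end{pmatrix}\begin{pmatrix}C'\\D'\end{pmatrix}=\begin{pmatrix}A'C'+D'\\0\end{pmatrix}.\tag{1}$$
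So a product algorithm for $S$ solves the correction problem for $S''$ at no additional cost. Apply Lemma 5, and note that $F_M(s,V,w)\le3F_M(s,V',w)$. ■

*Proof (of Corollary 1).* Every promised pattern has $h,d_1\le\lceil U^{\delta/2}\rceil$, so Theorem 3 gives the upper bound. Theorem 4, applied to a pattern with exactly $\lfloor U^{\delta-1}\rfloor$ positions per line, gives the lower bound $\omega(\delta/2,1,\delta/2)$. Finally, take $A=I$. Distinguishing $C=0$ from an array with one nonzero entry takes $\Omega(U^2)$ probes. ■

## 4 The subspace case

A general linear space has no distinguished lines to sort. We construct its sketches by repeatedly lowering the rank of the matrices that remain undetected. An *$a\times b$ sketch* is a map $G\mapsto PGR$ with $P\in\mathbb F^{a\times U}$ and $R\in\mathbb F^{U\times b}$. As in Lemma 1, evaluating it on $E$ takes one product $\langle a,V,b\rangle$ and linear operations.

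### 4.1 A square sketch for high rank

**Lemma 6.** *If $a^2>\dim T$, there is an $a\times a$ sketch whose kernel in $T$ contains only matrices of rank at most $2a$.*

*Proof.* Choose $P,R$ to maximize $m=\dim(PTR)$. Since $m<a^2$, some matrix unit $e_ie_j^{\mathsf T}$ lies outside $PTR$.

Suppose $G\in T$ has $PGR=0$ and rank greater than $2a$. The row vectors $u$ with $uGR=0$ form a subspace of codimension at most $a$. So do the column vectors $y$ with $PGy=0$. Restricting the bilinear form $G$ to these subspaces lowers its rank by at most $2a$. Hence they contain $u$ and $y$ with $uGy=1$. Put
$$P_\tau=P+\tau e_iu,\qquad R_\tau=R+\tau ye_j^{\mathsf T}.$$
Then $P_\tau GR_\tau=\tau^2e_ie_j^{\mathsf T}$.

Choose $G_1,\dots,G_m\in T$ whose sketches form a basis of $PTR$. The matrices $P_\tau G_lR_\tau$ together with $e_ie_j^{\mathsf T}$ are independent for $\tau=0$, and hence for some $\tau\ne0$. For that $\tau$ we have $\dim(P_\tau TR_\tau)>m$, a contradiction. ■

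### 4.2 Halving the remaining rank

**Lemma 7.** *Let $K\subseteq\mathbb F^{U\times U}$ be a linear space of dimension $z$ and maximal rank $r\ge1$, and let $b=\lceil4z/r\rceil$. There are an $r\times b$ sketch and a $b\times r$ sketch whose common kernel in $K$ contains only matrices of rank at most $r/2$.*

*Proof.* Let $P_0\in\mathbb F^{r\times U}$ and $R_0\in\mathbb F^{U\times r}$ select the $r$ rows and the $r$ columns given by Fact 7. Every $G\in K$ satisfies
$$\operatorname{rank}G\le\operatorname{rank}(P_0G)+\operatorname{rank}(GR_0).$$

The maps $\varphi_R:K\to\mathbb F^{r\times b}$ given by $\varphi_R(G)=P_0GR$, for $R\in\mathbb F^{U\times b}$, form a linear space. Choose $R$ so that $\varphi_R$ has maximal rank, and let $G\in\ker\varphi_R$. By Fact 7, $P_0GR'\in\operatorname{im}\varphi_R$ for every $R'$. As $R'$ varies, these matrices fill a space of dimension $b\cdot\operatorname{rank}(P_0G)$. Since $\operatorname{im}\varphi_R$ has dimension at most $z$,
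$$\operatorname{rank}(P_0G)\le z/b\le r/4.$$
Symmetrically, there is $P\in\mathbb F^{b\times U}$ such that $PGR_0=0$ implies $\operatorname{rank}(GR_0)\le r/4$. Add the two bounds. ■

*Proof (of Theorem 5).* For (a), start with the sketch of Lemma 6 for $a=h+1$. Its dense cost is $O(F_1(h,V,h))=O(\Psi(T))$, and its kernel $K$ in $T$ has maximal rank at most $4h$. While $K\ne0$, add the two sketches of Lemma 7 and replace $K$ by their common kernel. The maximal rank at least halves each time, so there are $O(\log n)$ rounds.

Consider a round with maximal rank $r$ and dimension $z\le Z_r$. If $r\le h$, then $b\le4\lceil Z_r/r\rceil$, so $F_1(r,V,b)\le4\Psi(T)$. If $h<r\le4h$, then $b\le4h$, so $F_1(r,V,b)\le16F_1(h,V,h)\le16\Psi(T)$. Fact 7 gives $z\le2rU$, so all dimensions are $O(n)$. By Fact 2 with $\varepsilon/2$, all sketches of $E$ together take $O(n^\varepsilon\Psi(T))$ nonscalar operations. The sketches are jointly injective on $T$, so a fixed linear map recovers $E$ from them.

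For (b), let $r\le h$ attain the maximum in $\Psi(T)$. If $\lceil Z_r/r\rceil\le h$, apply Lemma 5 with $T'=T$ and $s=w=h$. Otherwise apply it to a subspace of dimension $Z_r$ and rank at most $r$, with $s=r$ and $w=\lceil Z_r/r\rceil$. In that case $Z_r>r$, so $sw\le2Z_r$. This settles the correction problem. For the product problem with $V\ge2U$, use (1) with $p=U$ and $V'=V-U\ge V/2$. ■

## References

1. A. Abboud, K. Bringmann, N. Fischer, and M. Künnemann. The time complexity of fully sparse matrix multiplication. In *SODA*, 2024.
2. A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM*, 31(9), 1988.
3. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
4. A. Amanov, M. van den Berg, and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
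5. N. Amsel et al. Query efficient structured matrix learning. arXiv preprint, 2025.
6. G. Ballard, J. Demmel, O. Holtz, and O. Schwartz. Graph expansion and communication costs of fast matrix multiplication. *J. ACM*, 59(6), 2012.
7. H. Bennett, K. Gajulapalli, A. Golovnev, and E. Warton. Output-sparse matrix multiplication using compressed sensing. arXiv:2508.10250, 2025.
8. P. Bürgisser, M. Karpinski, and T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. *Computational Complexity*, 1, 1991.
9. E. D. Demaine, A. Lincoln, Q. C. Liu, J. Lynch, and V. Vassilevska Williams. Fine-grained I/O complexity via reductions: new lower bounds, faster algorithms, and a time hierarchy. arXiv:1711.07960, 2017.
10. H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.
11. L. Gąsieniec, C. Levcopoulos, A. Lingas, R. Pagh, and T. Tokuyama. Efficiently correcting matrix products. *Algorithmica*, 79, 2017.
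12. O. Graia. Optimal deterministic fully sparse matrix multiplication. arXiv:2608.18496, 2026.
13. J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. In *STOC*, 1981.
14. R. Jacob and M. Stöckel. Fast output-sensitive matrix multiplication. In *ESA*, 2015.
15. G. Kalai, E. Nevo, and I. Novik. Bipartite rigidity. *Trans. Amer. Math. Soc.*, 368, 2016.
16. G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.*, 23, 1983.
17. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
18. R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory*, 5(3), 2013.
19. R. Pagh and M. Stöckel. The input/output complexity of sparse matrix multiplication. In *ESA*, 2014.
20. D. S. Roche. Error correction in fast matrix multiplication and inverse. arXiv:1802.02270, 2018.
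21. V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264, 1973.
22. P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
23. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.
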